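# The Minimax Regret of Average-reward MDPs with Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Zhong and Yang (2024) obtained $\tilde O(\sqrt T)$ regret for average-reward MDPs (AMDPs) with general function approximation. They assume completeness and a condition on Bellman errors at individual state-action pairs. We find the analog of their theorem for Bellman rank, which constrains only the errors averaged over the states that a policy visits. We define the rank $d$ of an AMDP together with a *defect* $\tau$ that allows for transients. With $A$ actions and $N$ hypotheses of span at most $H$, under realizability alone, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \big(dAH^2(H+\tau\sqrt d)\log N\big)^{1/3}\,T^{2/3}\Big\}\Big),$$
provided $d\ge2$, $A\ge3$, $N\ge\max\{e^d,(4T)^5\}$ and $\tau\le AH^2\sqrt d$. The algorithm uses one trajectory and changes its hypothesis $\tilde O(d)$ times. The exponent $2/3$ persists under completeness, and when the rank is small for all behavior policies and all concatenations of hypotheses. In episodic MDPs, low rank under concatenation gives square-root regret. Average-reward learning is therefore strictly harder than episodic learning under this structural condition.

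## 1 Introduction

Reinforcement learning in a large state space is possible when Bellman errors observed in one place constrain the errors elsewhere. Finite-horizon theory expresses this in two ways. Eluder conditions compare errors at individual state-action pairs (Russo and Van Roy, 2013; Jin et al., 2021). Bellman rank compares errors averaged over *roll-in* distributions: one policy generates the state, and the hypothesis under test chooses the action (Jiang et al., 2017). The second approach needs no completeness, and it handles latent structure behind unknown features.

For infinite-horizon average-reward MDPs, He, Zhong and Yang (2024) developed the first approach. Their algorithm LOOP has $\tilde O(\sqrt T)$ regret when the average-reward generalized eluder coefficient (AGEC) is small. Their Appendix A sets roll-in distributions aside, since a single trajectory under changing policies supplies no fixed distribution to sample from. This leaves two questions.

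- **What should Bellman rank mean without episodes?** A suboptimal policy need not mix, and the learner cannot choose where it starts.
- **What regret does low rank permit?** LOOP and the episodic algorithm of Dong et al. (2020) both suggest $\sqrt T$.

Our contributions are as follows.

- **A rank for AMDPs.** We ask that cumulative roll-in errors stay within distance $\tau$ of a $d$-dimensional subspace, however long the roll-in. This covers low-rank transitions, and low stationary rank with mixing. Stationary rank alone is insufficient.
- **An algorithm.** PROBE has $\tilde O(T^{2/3})$ regret without completeness, resets or a mixing assumption (Theorem 4.1).
- **A separation from episodic learning.** No bound $\mathrm{poly}(d,A,H,\log N)\,T^p$ with $p<2/3$ is possible, even under the counterpart of the assumptions that give square-root regret in episodic MDPs (Theorem 4.2).
- **Matching dependence on the parameters.** A second lower bound matches the powers of $d$, $A$, $H$, $\tau$ and $\log N$ (Theorem 4.3).

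| Work | Setting | Structure | Completeness | Regret |
|---|---|---|---|---|
| Dong et al. (2020) | episodic | Bellman rank, closed under concatenation | not needed | $\tilde O(\sqrt T)$ |
| He et al. (2024) | average reward | AGEC | needed | $\tilde O(\sqrt T)$ |
| Theorem 4.1 | average reward | Bellman rank | not needed | $\tilde O(T^{2/3})$ |
| Theorem 4.2 | average reward | Bellman rank, closed under concatenation | granted | $\tilde\Omega(T^{2/3})$ |

### 1.1 Related Work

**Average-reward MDPs.** Square-root regret is known for tabular models (Jaksch et al., 2010; Zamir et al., 2026), linear models (Wei et al., 2021) and classes of small AGEC. Levine et al. (2024) learn fast-mixing exogenous block MDPs from one trajectory. We know of no earlier regret bound for AMDPs in terms of Bellman rank. Our regret decomposition and lazy updates follow He et al. (2024).

**Bellman rank in finite-horizon MDPs.** Our importance-weighted estimator comes from OLIVE (Jiang et al., 2017). Confidence sets built from squared batch averages, and their determinant analysis, appear in Du et al. (2021). Dong et al. (2020) run a hypothesis until its own error becomes significant, as we do. Under realizability, low Bellman rank and closure under concatenation of layers, they prove square-root regret with polynomial dependence on the other parameters. Liu et al. (2025) give slower upper bounds for broader episodic bilinear classes.

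**Lower bounds.** Costly information produces $T^{2/3}$ regret in partial monitoring (Cesa-Bianchi et al., 2006) and in adversarial bandits with switching costs (Dekel et al., 2014). We realize that tradeoff in a fixed MDP of low Bellman rank. The use of nearly orthogonal vectors to amplify an approximation error by $\sqrt d$ is due to Du et al. (2020) and Lattimore et al. (2020).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(dT/\delta)$, but never $\log N$. The coordinate $f$ of a vector $u$ is $u[f]$.

An AMDP has a countable state space $\mathcal S$, a set of $A$ actions, rewards $r(s,a)\in[-1,1]$ and a kernel $\mathbb P$. Write $\mathbb PV(s,a)=\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V(s')$. The learner knows neither $r$ nor $\mathbb P$.

A hypothesis is a pair $f=(Q_f,J_f)$. It determines $V_f=\max_aQ_f(\cdot,a)$ and comes with a fixed greedy policy $\pi_f$.

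**Assumption 1 (Realizability).** The learner is given a class $\mathcal H$ of at most $N$ hypotheses. Each has $|J_f|\le1$ and $\sup V_f-\inf V_f\le H$, where $H\ge2$. Some $f^*\in\mathcal H$ solves the Bellman optimality equation
$$Q_{f^*}+J_{f^*}=r+\mathbb PV_{f^*}.$$

**Learning objective.** The learner follows one trajectory for $T$ steps and observes $r_t=r(s_t,a_t)$. With $J^*=J_{f^*}$, its regret is $\mathrm{Reg}(T)=\sum_{t=1}^T(J^*-r_t)$, which is at most $2T$.

## 3 Bellman Rank for Average-reward MDPs

### 3.1 Rank and Defect

The error of $f$ at state $s$ is measured at the action that $f$ recommends:
$$e_f(s)=V_f(s)+J_f-r(s,\pi_f(s))-\mathbb PV_f(s,\pi_f(s)).$$
This is the convention of Jiang et al. (2017), now called V-type. Let $e(s)=(e_f(s))_{f\in\mathcal H}$. Then $\|e(s)\|_\infty\le2H$ and $e_{f^*}=0$.

**Definition 1 (Average-reward Bellman rank).** For $g\in\mathcal H$ and $n\ge1$, let
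$$F^g_n(s,a)=\mathbb E\Big[\sum_{t=1}^ne(s_t)\ \Big|\ s_0=s,\ a_0=a,\ a_t=\pi_g(s_t)\text{ for }t\ge1\Big].$$
The problem has *rank $d$ with defect $\tau$* if there is a subspace $U\subseteq\mathbb R^{\mathcal H}$ of dimension at most $d$ such that every $F_n^g(s,a)$ is within $\ell_\infty$-distance $\tau$ of $U$.

The learner knows $d\ge1$ and $\tau\ge0$, but not $U$.

### 3.2 Relation with Tractable Models

**Example 1 (Low-rank transitions).** Suppose the distributions $\mathbb P(\cdot|s,a)$ span a space of dimension $d$, as in a block MDP with $d$ latent states. The vectors $\mathbb Pe(s,a)$ then span a space of dimension at most $d$, which contains every $F_n^g(s,a)$. So the rank is $d$ with defect $0$, for arbitrary rewards and hypotheses.

**Example 2 (Stationary rank with mixing).** Suppose each $\pi_g$ has state kernel $P_g$ and stationary law $\nu_g$, with $\sum_{t\ge0}\sup_s\mathrm{TV}(P_g^t(s,\cdot),\nu_g)\le t_{\rm mix}$. Then $F_n^g(s,a)$ is within $4Ht_{\rm mix}$ of $n\,\mathbb E_{\nu_g}e$. If the matrix $(\mathbb E_{\nu_g}e_f)_{g,f}$ has rank $d$, Definition 1 holds with $\tau=4Ht_{\rm mix}$.

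Closure under concatenation, as assumed by Dong et al. (2020), strengthens low rank in two ways. The roll-in may change hypothesis at every step, and the error may use different hypotheses at the current and next states. The following condition includes both.

**Definition 2 (Closed rank).** Let
$$e_{f,f'}(s)=V_f(s)+J_f-r(s,\pi_f(s))-\mathbb PV_{f'}(s,\pi_f(s)).$$
The *closed rank* is the dimension of the span, over all $(s,a)$, of the vectors $(\mathbb Pe_{f,f'}(s,a))_{f,f'\in\mathcal H}$.

Under any behavior, the law of a state after a transition is a mixture of the $\mathbb P(\cdot|s,a)$. Closed rank therefore controls all history-dependent roll-ins. Taking $f'=f$ shows that closed rank $d$ implies rank $d$ with defect $0$.

## 4 Optimism with Random Probes

The analysis of LOOP fails here in three places. Its squared loss cannot be debiased without completeness. Data from $\pi_g$ need not test the actions of $\pi_f$, so its dominance and transferability inequalities are unavailable. Finally, trying those actions disturbs the roll-in, and no reset restores it.

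PROBE takes occasional random actions and averages errors over an epoch before squaring them. Its parameters are
$$K=\lceil d\log(1+dT^3)\rceil,\qquad\Lambda=K\log(5T)+\log(6N/\delta),\qquad\kappa=H+\tau\sqrt K,$$
$$\gamma=\min\Big\{1,\Big(\frac{KAH^2\Lambda}{\kappa^2T}\Big)^{1/3}\Big\},\qquad w=A/\gamma,\qquad n_0=w\Lambda,$$
$$\sigma=4H\sqrt w+\tau,\qquad\beta=8\sigma\sqrt\Lambda+\gamma\tau\sqrt T.$$

**Algorithm 1 (PROBE).** For epochs $k=1,2,\dots$, until time $T$:

1. **Optimistic choice.** Choose $g_k$ to maximize $J_f$ subject to $\sum_{j<k}Z_j[f]^2\le\beta^2$. If no $f\in\mathcal H$ qualifies, choose arbitrarily.
2. **Probing.** At each step $t$, draw $B_t\sim\mathrm{Bernoulli}(\gamma)$. Play a uniform action if $B_t=1$, and $\pi_{g_k}(s_t)$ otherwise. For every $f$, set
$$\ell_t(f)=V_f(s_t)+J_f-r_t-V_f(s_{t+1}),\qquad\hat e_t[f]=wB_t\mathbf 1\{a_t=\pi_f(s_t)\}\,\ell_t(f).$$
3. **Lazy update.** With $I_k$ the steps of the epoch so far, set
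$$Z_k=\frac{\sum_{t\in I_k}\hat e_t}{\sqrt{|I_k|+n_0}}.$$
End the epoch as soon as $Z_k[g_k]>5\beta$.

**Theorem 4.1 (Regret).** Suppose Assumption 1 holds and the rank is $d$ with defect $\tau$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, PROBE has at most $K$ epochs and
$$\mathrm{Reg}(T)\le330\big(KAH^2(H+\tau\sqrt K)\Lambda\big)^{1/3}T^{2/3}+80\tau\sqrt{K\Lambda T}.$$

Here $K=\tilde O(d)$ and $\Lambda=\tilde O(d+\log N)$. The guarantee is statistical: like LOOP and OLIVE, the algorithm optimizes over the whole class.

### 4.1 Lower Bounds

In both theorems below, $T\ge2$, $A\ge3$, $H\ge2$ and $N\ge(4T)^5$, and $c_0>0$ is an absolute constant. A *family* consists of a class $\mathcal H$ and at most $N$ finite AMDPs, each satisfying Assumption 1 with $J^*=0$ and nonpositive rewards. The learner is given the entire family. Regret is nonnegative in these models, so the bounds also hold in expectation, up to a factor of two.

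**Theorem 4.2 (Separation).** There is a family whose members have rank $2$ with defect $0$, and closed rank at most $2\lceil\log_2T\rceil+17$, with the following property. For every algorithm, on some member, with probability at least $1/2$,
$$\mathrm{Reg}(T)\ge\frac{c_0}{\log^2T}\min\big\{T,\ H(A\log N)^{1/3}T^{2/3}\big\}.$$

Take $A=3$, $H=2$ and $N=(4T)^5$. The closed rank and $\log N$ are then $O(\log T)$, yet the regret is $\tilde\Omega(T^{2/3})$. So the guarantee of Dong et al. (2020) does not carry over to AMDPs.

Completeness does not help. The backups of all hypotheses under all members form a known class of size at most $N^2$, which satisfies the generalized completeness assumption of He et al. (2024).

For the second bound, put
$$R=\big(dAH^2(H+\tau\sqrt d)\log N\big)^{1/3}T^{2/3}.$$

**Theorem 4.3 (Dependence on the parameters).** For every $d\ge2$ and $\tau\ge0$ there is a family of rank $d$ with defect $\tau$ with the following property. For every algorithm, on some member, with probability at least $1/2$,
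$$\mathrm{Reg}(T)\ge\frac{c_0}{\log T}\min\{T,R\}.$$
In every member, each $\pi_g$ has a unique stationary law $\nu_g$, and $(\mathbb E_{\nu_g}e_f)_{g,f}$ has rank at most $d$.

With $d=2$ and $\tau=T$, the regret is $\Omega(T/\log T)$ although the stationary rank is at most two. Some control of transients is therefore necessary in Definition 1.

**Corollary 4.4 (Minimax rate).** In the setting of Theorem 4.3, suppose $\log N\ge d$ and $\tau\le AH^2\sqrt d$. Then the minimax expected regret is $\tilde\Theta(\min\{T,R\})$.

*Proof.* The lower bound is Theorem 4.3. For the upper bound we may assume $R\le T$. Then $R^2\ge R^3/T\ge\tau^2dT\log N$. With $\delta=1/T$, both terms in Theorem 4.1 are $\tilde O(R)$. ∎

## 5 Proof Overview

**Part 1: Rank along one trajectory.** Under the probing policy, $e(s)$ is the sum of a vector in $U$, a term that telescopes in expectation, and a bias of size $\gamma\tau$. Each $Z_k$ is therefore close to $U$, wherever its epoch starts.

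**Part 2: Few epochs.** The hypothesis $g_k$ has small error on earlier epochs and large error on its own. In dimension $d$ this can happen only $\tilde O(d)$ times. The regret is then of order
$$H\sqrt{AK\Lambda T/\gamma}+(H+\tau\sqrt K)\gamma T+\tau\sqrt{K\Lambda T}.$$
The first term is estimation error. The second charges each probe $H$ for its action and $\tau\sqrt K$ for disturbing the roll-in.

**Part 3: Information is costly.** The hard instances have many rooms, one of which pays $\epsilon$ more per step. Staying in a wrong room rules out only that room. Leaving a room tests many hypotheses at once, with a signal of order $\epsilon$, but it incurs a toll. Ignoring other parameters, the learner pays either $\epsilon T$ or $\epsilon^{-2}$.

With a fixed horizon and small $\epsilon$, paying the toll would be plainly suboptimal, and hypotheses that recommend it could be discarded cheaply. Under average reward, the correct hypothesis also recommends it.

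## 6 Conclusion

Low Bellman rank makes AMDPs learnable under realizability alone, and the optimal exponent is $2/3$. Two questions remain. When $\log N<d$, the leading terms of our bounds differ by a factor $(d/\log N)^{1/3}$. Our hard instances also have transition kernels of high rank, so they do not exclude a faster rate in the special case of Example 1.

## Appendix A. Proof of the Upper Bound

Let $P_g^\gamma$ be the state kernel of the policy that plays uniformly with probability $\gamma$ and follows $\pi_g$ otherwise. We use a version of the classical Poisson equation that holds modulo $U$. It is proved in Section A.2.

**Lemma A.1.** For each $g$ there are maps $u_g:\mathcal S\to U$ and $\varphi_g,\eta_g:\mathcal S\to\mathbb R^{\mathcal H}$ such that, at every state,
$$e=u_g+\varphi_g-P_g^\gamma\varphi_g+\eta_g,\qquad\|\varphi_g\|_\infty\le2H+\tau,\qquad\|\eta_g\|_\infty\le\gamma\tau.$$

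### A.1 Proof of Theorem 4.1

Let $\mathbb E_t$ condition on the history through $s_t$. This history determines the hypothesis $f_t$ in use at time $t$. Write $n_k=|I_k|$.

The event $\{B_t=1,\ a_t=\pi_f(s_t)\}$ has conditional probability $1/w$, and $|\ell_t(f)|\le2H$. Hence
$$\mathbb E_t\hat e_t=e(s_t),\qquad|\hat e_t[f]|\le2Hw,\qquad\mathbb E_t\hat e_t[f]^2\le4H^2w.$$
Consider the following sequences, at most $N+2\le3N$ in number:

- (a) $Y_t=\hat e_t[f^*]$;
- (b) $Y_t=\hat e_t[f]+\varphi_{f_t}(s_{t+1})[f]$, one for each $f\in\mathcal H$;
- (c) $Y_t=\ell_t(f_t)-\hat e_t[f_t]$.

Each satisfies $(\mathbb E_tY_t^2)^{1/2}\le2H\sqrt w+2H+\tau\le\sigma$ and $|Y_t|\le\sigma\sqrt w$. So Lemma C.1 applies to each $\xi_t=Y_t-\mathbb E_tY_t$. We work on the event, of probability at least $1-\delta$, that its conclusion holds for all of them.

**Step 1: Optimism.** Sequence (a) has conditional mean zero. For every epoch $k\le K$, therefore, $\sum_{j<k}Z_j[f^*]^2\le36\sigma^2\Lambda\le\beta^2$. Thus $g_k$ satisfies the constraint and $J_{g_k}\ge J^*$.

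**Step 2: Epoch statistics are close to $U$.** Let $\xi_t$ be the vector of centered sequences (b). For $t\in I_k$, Lemma A.1 gives
$$\hat e_t=u_{g_k}(s_t)+\big(\varphi_{g_k}(s_t)-\varphi_{g_k}(s_{t+1})\big)+\eta_{g_k}(s_t)+\xi_t.$$
Put $\bar Z_k=(n_k+n_0)^{-1/2}\sum_{t\in I_k}u_{g_k}(s_t)$, which lies in $U$.

Fix $f$, and take the Euclidean norm of $Z_k[f]-\bar Z_k[f]$ over the epochs $k\le K$. The telescoping terms contribute at most $2(2H+\tau)\sqrt K\le2\sigma\sqrt\Lambda$. The terms $\eta_{g_k}$ contribute at most $\gamma\tau(\sum_kn_k)^{1/2}\le\gamma\tau\sqrt T$. The martingale terms contribute at most $6\sigma\sqrt\Lambda$. Therefore
$$\sum_{k\le K}\big(Z_k[f]-\bar Z_k[f]\big)^2\le\beta^2\qquad\text{for all }f.\tag{1}$$

**Step 3: Bound on the number of epochs.** Suppose the update rule fires $K$ times, so that $K\le T$. Put $y_k=\bar Z_k/(2\beta)$. The constraint on $g_k$, the update rule and (1) give
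$$\sum_{j<k}y_j[g_k]^2\le1,\qquad y_k[g_k]\ge2.$$
Also $\|Z_k\|_\infty\le2HwT/\sqrt{n_0}\le\beta T$, so (1) gives $\|y_k\|_\infty\le T$. Lemma C.2 yields $3^K\le(1+dT^3)^d\le e^K$, a contradiction. There are thus at most $K$ epochs.

**Step 4: Bound on the regret.** By optimism,
$$J^*-r_t\le\ell_t(f_t)+V_{f_t}(s_{t+1})-V_{f_t}(s_t).$$
The value differences sum to at most $H$ in each epoch. The learner follows $\pi_{f_t}$ unless it probes, so sequence (c) has conditional mean at most $4H\gamma$. Applying Lemma C.1 to the single interval $[T]$ gives
$$\mathrm{Reg}(T)\le\sum_k\Big(H+\sum_{t\in I_k}\hat e_t[g_k]\Big)+\beta\sqrt{T+n_0}+4H\gamma T.$$
The update rule has not fired before the last step of an epoch. So the $k$-th bracket is at most $H+5\beta\sqrt{n_k+n_0}+2Hw$. This is at most $6\beta\sqrt{n_k+n_0}$, because $\beta\sqrt{n_0}\ge32Hw$. By Cauchy–Schwarz,
$$\mathrm{Reg}(T)\le7\beta\sqrt{K(T+Kn_0)}+4H\gamma T.$$
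If $Kn_0\le T$, the first term is at most $10\beta\sqrt{KT}$. If $Kn_0>T$, then $\beta\ge32H\sqrt{n_0}$ gives $\beta\sqrt{KT}\ge2T\ge\mathrm{Reg}(T)$. In both cases,
$$\mathrm{Reg}(T)\le10\beta\sqrt{KT}+4H\gamma T\le320H\sqrt{AK\Lambda T/\gamma}+10\kappa\gamma T+80\tau\sqrt{K\Lambda T}.$$
If $\gamma<1$, both $H\sqrt{AK\Lambda T/\gamma}$ and $\kappa\gamma T$ equal $(KAH^2\kappa\Lambda)^{1/3}T^{2/3}$, which proves the theorem. If $\gamma=1$, that quantity is at least $\kappa T\ge2T$, and the bound is trivial. ∎

### A.2 Proof of Lemma A.1

Fix $g$ and drop it from the notation. Write $\equiv$ for equality modulo $U$. With $F_0=0$ and $s'\sim\mathbb P(\cdot|s,a)$,
$$F_n(s,a)=\mathbb E\big[e(s')+F_{n-1}(s',\pi(s'))\big].$$
The average $\bar F=\sum_{n\ge1}\gamma(1-\gamma)^{n-1}F_n$ is bounded, since $\|F_n\|_\infty\le2Hn$. It satisfies
$$\bar F(s,a)=\mathbb E\big[e(s')+(1-\gamma)\bar F(s',\pi(s'))\big].$$
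Distance to $U$ is convex, so $\bar F(s,a)\equiv E(s,a)$ for some $E$ with $\|E(s,a)\|_\infty\le\tau$. Define
$$\varphi(s)=e(s)+(1-\gamma)E(s,\pi(s)),\qquad\eta(s)=\frac\gamma A\sum_aE(s,a).$$
These obey the stated bounds. The expectation of a bounded $U$-valued function lies in $U$, so $\mathbb P\varphi(s,a)\equiv\bar F(s,a)\equiv E(s,a)$. Averaging over the probing policy gives
$$P^\gamma\varphi(s)\equiv(1-\gamma)E(s,\pi(s))+\eta(s)=\varphi(s)-e(s)+\eta(s).$$
Rearranging proves the lemma. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 A Common Information Bound

Set
$$m=A-1,\qquad D=\lceil\log_2(128T)\rceil\ge8,\qquad M=2^D,\qquad n=\lfloor N/M\rfloor.$$
Since $M<256T$, we have $n\ge4T^4$ and $N\le512nT\le n^3$. Models are indexed by $\Theta=\{0,1\}^D\times[n]$, and $c_\theta$ is the first component of $\theta$. The actions are $0$ and the *keys* $1,\dots,m$.

Both constructions start from a reference AMDP $\mathcal M_0$ with the following parts and parameters $h,\epsilon>0$.

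- **Rooms.** A room state shows a label $b\in\{0,1\}^D$ and a table $x\in[m]^\Theta$. A fresh, independent, uniform table is drawn at every step and is shown only in room states. The initial state is not a room state.
- **Tolls.** A toll of size $z\in\{h,2h\}$ is a chain of $\lceil2h\rceil$ states, traversed whatever the actions. Each has reward $-z/\lceil2h\rceil\in[-1,-1/(2+1/h)]$. Playing a key in a room leads to a toll, whose two sizes are equally likely.
- **Trials.** Some room states are *open*. Playing a key in an open state is a *trial*.
- **Rewards.** All rewards outside tolls equal $-\epsilon$, where $\epsilon\le1/(2+1/h)$.

Let $\psi(a,a')=1$ if $a=a'$, and $\psi(a,a')=-1/(m-1)$ otherwise. For fixed $a$ and uniform $a'$, this has mean $0$ and variance $1/(m-1)$.

The model $\mathcal M_\theta$ differs from $\mathcal M_0$ in two ways. First, action $0$ has reward $0$ in rooms labeled $c_\theta$. Second, a trial with key $a$ at state $s$ gives the smaller toll with probability
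$$\tfrac12+\Delta(s,c_\theta)\,\psi(a,x_\theta).$$
Here $\Delta(s,c)\in[0,\Delta]$ does not depend on the table, and $0<\Delta\le1/16$. With $\lambda=3h/2$, the expected toll is $\lambda-h\Delta(s,c_\theta)\psi(a,x_\theta)$.

**Lemma B.1.** There is an integer $k\ge A\log N/(4608\Delta^2)$ with the following property. For every algorithm there is $\theta$ such that, in $\mathcal M_\theta$ and with probability at least $3/4$, either no room labeled $c_\theta$ is visited by time $T$, or the first such visit occurs by time $T$ and follows at least $k$ trials. On this event,
$$-\sum_{t\le T}r_t\ge\min\{\epsilon T,\ kh\}.\tag{2}$$

*Proof.* We use a truncated second-moment argument. Set $q=\lfloor\log n/(16\Delta^2)\rfloor\ge16$ and $k=\lfloor qm/16\rfloor$. Each floor loses at most a factor of two. Together with $m\ge2A/3$ and $\log n\ge\frac13\log N$, this gives the bound on $k$.

A trial at time $t$ *matches* $\theta$ if $a_t=x_{t,\theta}$. Call $\theta$ *live* at time $t$ if fewer than $k$ trials and fewer than $q$ matches of $\theta$ occurred before $t$. Let $\iota_{t,\theta}$ indicate that $\theta$ is live, and let $\chi_t$ indicate a trial. In a trial, let $y_t=1$ for the smaller toll and $y_t=-1$ for the larger.

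Let $\mathbb Q_\theta$ be the law of the interaction that uses the rewards of $\mathcal M_0$, the transitions of $\mathcal M_\theta$ while $\theta$ is live, and those of $\mathcal M_0$ afterwards. Its likelihood ratio against $\mathcal M_0$, on the history through $(s_t,a_t)$, satisfies $L_{1,\theta}=1$ and
$$L_{t+1,\theta}=L_{t,\theta}\big(1+2\chi_t\iota_{t,\theta}\Delta(s_t,c_\theta)\psi(a_t,x_{t,\theta})y_t\big).$$
Write $\mathbb E_0$ for expectation in $\mathcal M_0$.

**Step 1: Individual likelihood ratios.** In $\mathcal M_0$, the sign $y_t$ is conditionally fair. So $L_{t,\theta}^2$ divided by
$$\prod_{i<t}\big(1+4\chi_i\iota_{i,\theta}\Delta(s_i,c_\theta)^2\psi(a_i,x_{i,\theta})^2\big)$$
is a martingale of mean one. While $\theta$ is live there are at most $q$ matches and $k$ trials. The product is thus at most
$$\exp\big(4\Delta^2(q+k/(m-1)^2)\big)\le\exp(8\Delta^2q)\le\sqrt n.$$
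Hence $\mathbb E_0L_{t,\theta}^2\le\sqrt n$.

**Step 2: Cancellation within a label.** Fix a label $c$ and define
$$C_t(a)=\frac1n\sum_{\theta:c_\theta=c}L_{t,\theta}\,\iota_{t,\theta}\,\psi(a,x_{t,\theta}).$$
The coefficients $L_{t,\theta}\iota_{t,\theta}$ are determined before $x_t$ is drawn. Given them, the summands are independent and centered. Bounding a maximum by a sum over keys,
$$\mathbb E_0\max_aC_t(a)^2\le\frac m{m-1}\,n^{-1/2}\le T^{-2}.\tag{3}$$

**Step 3: The correct label is rarely visited.** The average $\bar L^c_t=\frac1n\sum_{\theta:c_\theta=c}L_{t,\theta}$ is a martingale with increments $2\chi_t\Delta(s_t,c)C_t(a_t)y_t$. By (3), $\mathbb E_0(\bar L_T^c)^2\le2$.

Let $E_c$ be the event that label $c$ is visited by time $T$. Since $\sum_c\mathbf 1_{E_c}\le T$, Cauchy–Schwarz gives
$$\frac1{|\Theta|}\sum_\theta\mathbb Q_\theta(E_{c_\theta})=\frac1M\sum_c\mathbb E_0\big[\bar L_T^c\mathbf 1_{E_c}\big]\le\sqrt{2T/M}\le\frac18.$$

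**Step 4: The match limit is rarely reached.** Let $S_\theta$ count the matches of $\theta$ made by time $T$ while it is live. Use $\mathbf 1\{a=a'\}=1/m+(1-1/m)\psi(a,a')$ and (3). For every $c$,
$$\frac1n\sum_{\theta:c_\theta=c}\mathbb E_{\mathbb Q_\theta}S_\theta\le\frac km+\sum_{t\le T}\mathbb E_0\max_a|C_t(a)|\le\frac q{16}+1\le\frac q8.$$
By Markov's inequality and Step 3, some $\theta$ has $\mathbb Q_\theta(E_{c_\theta}\cup\{S_\theta\ge q\})\le1/4$.

**Step 5: Return to the true model.** Couple the runs under $\mathcal M_\theta$ and $\mathbb Q_\theta$. They agree up to and including the first state at which the label is $c_\theta$ or $\theta$ is not live.

Suppose the true run first reaches label $c_\theta$ by time $T$, after fewer than $k$ trials. Then either the coupled run reaches that label too, or both runs have already made $q$ matches. This has probability at most $1/4$.

Otherwise the learner loses at least $\epsilon$ at every step, or it pays at least $k$ complete tolls. All rewards are nonpositive, so (2) follows. ∎

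In both constructions, $\mathcal H$ consists of one solution $(Q_\theta,0)$ of the optimality equation for each $\mathcal M_\theta$. We index $\mathcal H$ by $\Theta$.

### B.2 Proof of Theorem 4.2

**Step 1: Construction.** Set
$$h=\frac H{2D},\qquad\epsilon=\min\Big\{\frac1{16D^2},\ h\Big(\frac{A\log N}{4608D^2T}\Big)^{1/3}\Big\},\qquad\Delta=\frac{\epsilon D}h.$$
Since $h\ge1/D$, we have $\Delta\le1/16$ and $\epsilon\le1/(2+1/h)$.

A room state is a triple $(b,i,x)$, where $i\in[D]$ is fresh and uniform at each step. All room states are open. Action $0$ returns to room $b$. A key leads through a toll to the room whose label is $b$ with bit $i$ flipped. The initial state is a fixed toll state. With $|b-c|$ the Hamming distance, put
$$\Delta(s,c)=\frac{\epsilon D}{h|b-c|}\ \text{ if }b_i\ne c_i,\qquad\Delta(s,c)=0\ \text{ otherwise}.$$

**Step 2: The optimality equation.** Fix $\theta$ and write $c=c_\theta$. Let
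$$v_\theta(b)=-\lambda\sum_j(b_j+c_j-2b_jc_j).$$
This function is affine on $\mathbb R^D$ and equals $-\lambda|b-c|$ on labels. Set $V_\theta=0$ in room $c$, and in the other rooms set
$$V_\theta(b,i,x)=v_\theta(b)-\epsilon+\mathbf 1\{b_i\ne c_i\}\frac{\epsilon D}{|b-c|}.$$
In every room the average over $i$ is $v_\theta(b)$. On a toll leading to room $b$, let $V_\theta$ be $v_\theta(b)$ minus the unpaid part of the toll.

In room states, $Q_\theta=r_\theta+\mathbb P_\theta V_\theta$ takes the following values.

| Action | Value of $Q_\theta$ |
|---|---|
| $0$ | $v_\theta(b)-\epsilon\mathbf 1\{b\ne c\}$ |
| key $a$, when $b_i\ne c_i$ | $v_\theta(b)-\epsilon+\psi(a,x_\theta)\,\epsilon D/\lvert b-c\rvert$ |
| key $a$, when $b_i=c_i$ | $v_\theta(b)-\epsilon-2\lambda$ |

The maximum over actions is $V_\theta$, so the optimality equation holds with gain $0$. The greedy policy plays key $x_\theta$ if $b_i\ne c_i$, and action $0$ otherwise. Since $\epsilon D\le h/16$, all values of $V_\theta$ lie in $[-\lambda D-2h,0]\subseteq[-H,0]$.

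**Step 3: The ranks.** Let $\mathcal M_\theta$ be the true model, and consider a room $b\ne c_\theta$. Policy $\pi_f$ plays a key with probability $|b-c_f|/D$. The label of the next room has mean $b+(c_f-b)/D$.

If $f\ne\theta$, the key $x_f$ is independent of $x_\theta$, so the mean toll is $\lambda$. If $f=\theta$, the expected saving, averaged over $i$, is $\epsilon$. The mean of $e_{f,f'}$ over $(i,x)$ is therefore
$$v_f(b)+\frac\lambda D|b-c_f|-v_{f'}\Big(b+\frac{c_f-b}D\Big)+\epsilon\mathbf 1\{f\ne\theta\}.\tag{4}$$
As a vector indexed by $(f,f')$, this is affine in the label $b$. These rooms thus span at most $D+1$ dimensions. Room $c_\theta$ adds one vector. On a toll leading to $b$ we have $e_{f,f'}=v_f(b)-v_{f'}(b)$, which adds at most $D+1$ dimensions.

Every next-state law is a mixture of toll states and rooms with fresh $(i,x)$. The closed rank is thus at most $2D+3=2\lceil\log_2T\rceil+17$.

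For $f'=f$, expression (4) equals $\epsilon\mathbf 1\{f\ne\theta\}$ whatever $b$ is, and the toll errors vanish. Together with room $c_\theta$, this gives rank $2$ with defect $0$.

**Step 4: The regret.** Our choice of $\epsilon$ gives
$$kh\ge\frac{Ah^3\log N}{4608\,\epsilon^2D^2}\ge\epsilon T.$$
By (2), $\mathrm{Reg}(T)\ge\epsilon T$ with probability at least $3/4$. Substituting $h=H/(2D)$ and $D=O(\log T)$ proves the theorem. ∎

### B.3 Proof of Theorem 4.3

**Step 1: Construction.** Take $G$ and $\alpha$ from Lemma C.3, and set
$$h=\frac H4,\qquad\mu=\max\Big\{h,\frac\tau{8\alpha}\Big\},\qquad\epsilon=\min\Big\{\frac1{4D},\Big(\frac{Ah^2\mu\log N}{4608\alpha^2T}\Big)^{1/3}\Big\},$$
$$\Delta=\frac{\alpha\epsilon}h,\qquad\rho=\frac{2\alpha\epsilon}{2\alpha\epsilon+\tau}.$$
Since $h\ge1/2$ and $\epsilon\le1/32$, the requirements of Section B.1 hold.

The learner starts at the root of a binary tree. At each node, the parity of its action chooses the next bit. After $D$ steps it has chosen a label $b$ and *knocks* at room $b$. A knock leads to an open state of that room with probability $\rho$, and to a shut state otherwise.

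Action $0$ knocks again in a shut room and keeps an open room open. Any key leads through a toll to the root. In an open room $b$, put
$$\Delta(s,c)=\frac{\epsilon G_{bc}}h\,\mathbf 1\{b\ne c\}.$$

**Step 2: The optimality equation.** Write $c=c_\theta$ and $u=-\epsilon-\lambda-\epsilon D$. Set $V_\theta=0$ in room $c$. In a room $b\ne c$, set $V_\theta=u$ if it is shut and $V_\theta=u+\epsilon G_{bc}$ if it is open. Both values are negative.

Define $V_\theta$ on the tree by backward induction. The root has value $-\epsilon D$, attained by descending to $c$. On a toll, let $V_\theta$ be $-\epsilon D$ minus the unpaid part.

In a room $b\ne c$, key $x_\theta$ attains the stated value, and no key does better. Action $0$ loses $\epsilon$ and raises the expected value by at most $\rho\epsilon G_{bc}\le\epsilon$, so it does no better either. In room $c$, action $0$ has value $0$ and keys have value $u<0$.

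The optimality equation therefore holds with gain $0$. We take the greedy policy that stays in room $c$ and leaves other rooms with key $x_\theta$. The span is at most $2h+\epsilon(2D+1)\le H$.

**Step 3: Rank and defect.** Let $\mathcal M_\theta$ be the true model. Since $f$ solves the optimality equation of $\mathcal M_f$,
$$e_f(s)=\big(r_f+\mathbb P_fV_f-r_\theta-\mathbb P_\theta V_f\big)(s,\pi_f(s)).$$
This vanishes on the tree, on tolls, and for $f=\theta$. For $f\ne\theta$, the entries $x_f$ and $x_\theta$ are independent. The mean of $e_f$ over the table in room $b$ is therefore
$$\epsilon G_{bc_f}-\epsilon\mathbf 1\{b=c_f=c_\theta\}\quad\text{if the room is open},$$
$$\epsilon\mathbf 1\{b=c_f\}-\epsilon\mathbf 1\{b=c_f=c_\theta\}\quad\text{if it is shut}.$$

Let $U$ be the span of the open-room vectors. Those with $b\ne c_\theta$ are images of rows of $G$ under one linear map. Hence $\dim U\le\operatorname{rank}G+1\le d$. Each shut-room vector is within $\alpha\epsilon$ of the corresponding open one. The distance of a roll-in sum from $U$ is thus at most $\alpha\epsilon$ times the expected number of failed knocks.

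From any $(s_0,a_0)$, a roll-in with $\pi_g$ makes at most one knock at a room other than $c_g$. It reaches $c_g$, knocks until that room opens, and stays forever. The expected number of failed knocks is at most
$$(1-\rho)+\frac{1-\rho}\rho\le\frac{2(1-\rho)}\rho=\frac\tau{\alpha\epsilon}.$$
So the defect is at most $\tau$. The unique stationary law of $\pi_g$ is the open room $c_g$ with a uniform table. Its mean error lies in $U$, which proves the claim about stationary rank.

**Step 4: The regret.** Take $\theta$ from Lemma B.1. Our choice of $\epsilon$ gives $\epsilon T\le k\mu$. If $\mu=h$, then (2) gives $\mathrm{Reg}(T)\ge\epsilon T$ with probability at least $3/4$.

Suppose instead that $\mu=\tau/(8\alpha)$. Each trial needs its own successful knock. The expected number of trials by time $T$ is therefore at most $\rho T\le2\alpha\epsilon T/\tau\le k/4$. By Markov's inequality and Lemma B.1, room $c_\theta$ is not visited with probability at least $1/2$. Again $\mathrm{Reg}(T)\ge\epsilon T$.

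Finally, $\alpha\le7\sqrt{D/d}$ gives $\mu/\alpha^2=\Omega\big(d(H+\tau\sqrt d)D^{-3/2}\big)$. Hence $\epsilon T=\Omega(\min\{T/D,\ R/\sqrt D\})$, which proves the theorem. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.** Let $\xi_t$ be martingale differences with $\mathbb E_t\xi_t^2\le\sigma^2$ and $|\xi_t|\le2\sigma\sqrt w$. With probability at least $1-\delta/(3N)$, for every $k\le K$ and all consecutive nonempty intervals $I_1,\dots,I_k\subseteq[T]$ starting at $1$,
$$\sum_{j\le k}\frac{\big(\sum_{t\in I_j}\xi_t\big)^2}{|I_j|+n_0}\le36\sigma^2\Lambda.$$

*Proof.* We use Freedman's inequality (1975): a martingale started at zero, with increments at most $b$ and total conditional variance at most $v$, exceeds $x$ with probability at most $\exp(-x^2/(2v+2bx/3))$.

Fix the intervals and a unit vector $z\in\mathbb R^k$. The martingale
$$\sum_j\frac{z_j}{\sqrt{|I_j|+n_0}}\sum_{t\in I_j}\xi_t$$
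admits $v=\sigma^2$ and $b=2\sigma/\sqrt\Lambda$. It exceeds $3\sigma\sqrt\Lambda$ with probability at most $e^{-\Lambda}$.

The unit sphere has a $1/2$-net of size at most $5^k$. The norm of a vector is at most twice its largest inner product with the net. There are at most $T^k$ choices of intervals. The total failure probability is at most $\sum_{k\le K}(5T)^ke^{-\Lambda}\le2(5T)^Ke^{-\Lambda}=\delta/(3N)$. ∎

**Lemma C.2.** Let $y_1,\dots,y_K\in U$ have $\|y_k\|_\infty\le T$. Suppose $g_1,\dots,g_K\in\mathcal H$ satisfy $\sum_{j<k}y_j[g_k]^2\le1$ and $y_k[g_k]\ge2$. Then $3^K\le(1+KdT^2)^d$.

*Proof.* Let $p=\dim U$, so $1\le p\le d$. We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Write a basis of $U$ as the columns of a matrix, and choose $p$ rows with the largest absolute determinant. Let $X_k\in[-T,T]^p$ be the restriction of $y_k$ to these rows. By Cramer's rule there are $W_f\in[-1,1]^p$ with $y_k[f]=\langle X_k,W_f\rangle$ for all $k$ and $f$.

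Put $\Sigma_k=I/p+\sum_{j<k}X_jX_j^\top$. Then $\|W_{g_k}\|_{\Sigma_k}^2\le2$, so Cauchy–Schwarz gives $\|X_k\|^2_{\Sigma_k^{-1}}\ge2$. Hence $\det\Sigma_{k+1}\ge3\det\Sigma_k$. By the AM–GM inequality,
$$3^K\le\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le(\operatorname{tr}\Sigma_{K+1})^p\le(1+KdT^2)^d.\qquad∎$$

**Lemma C.3.** Let $d\ge2$ and $\alpha=\min\{1,7\sqrt{D/d}\}$. There is an $M\times M$ matrix $G$ of rank at most $d-1$, with unit diagonal and all other entries in $[0,\alpha]$.

*Proof.* For $d=2$ we have $\alpha=1$, and the all-ones matrix works. Otherwise let $p=d-2\ge d/3$ and $\zeta=2\sqrt{\log M/p}$. Draw $M$ vectors $z_b$ independently and uniformly from $\{\pm p^{-1/2}\}^p$.

By Hoeffding's inequality, a distinct pair has $|\langle z_b,z_c\rangle|>\zeta$ with probability at most $2M^{-2}$. So some draw has no such pair. Take $G_{bc}=(\langle z_b,z_c\rangle+\zeta)/(1+\zeta)$. This matrix has unit diagonal and rank at most $p+1$. Its other entries lie in $[0,\min\{1,2\zeta\}]$, and $2\zeta\le7\sqrt{D/d}$. ∎
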